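\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp bounds for sampling discretization of integral norms
from a single entropy number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many points are needed to discretize the $L_q$ norm, with absolute
error, on a uniformly bounded class of real functions when only one entropy
number $\e_n$ of the class in the uniform norm is known. We take the worst case
over classes and probability measures. For convex symmetric classes we prove
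that $O(n^2/\log n)$ weighted points discretize the square norm with error
$O(\e_n)$, and we construct an example showing that this order is optimal. For
even $q\ge4$ the optimal order is $(n/\log n)^q$. For all other $q$ no power of
$n$ is enough. Under the single inequality $\e_n\le n^{-r}$ we find the exact
order of the number of points needed for the error $O(n^{-r})$, for all $r>0$
and $1\le q<\infty$, with equal and with arbitrary weights. For general classes
it is the order $n^{1+2r}$ given by Hoeffding's inequality. For convex symmetric
classes it is always smaller.
\end{abstract}

\section{Introduction}

This paper deals with sampling discretization of integral norms on function
classes. It takes up a remark from Section 6 of Temlyakov's paper \cite{T2}.
Background on discretization can be found in the surveys \cite{DPTT},
\cite{KKLT} and \cite{DKT}. We state the results here and comment on them
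further in Section \ref{Disc}.

{\bf The setting.} Let $\Omega$ be a compact subset of a Euclidean space and let
$\mu$ be a Borel probability measure on $\Omega$. By a {\it class} we mean a
compact set $W$ of real continuous functions on $\Omega$, considered together
with $\mu$. For $1\le q<\infty$ put
$$
er^o_m(W,L_q):=\inf_{\xi^1,\dots,\xi^m\in\Omega;\ \lambda_1,\dots,\lambda_m\in\R}\
\sup_{f\in W}\Big|\int_\Omega|f|^qd\mu-\sum_{j=1}^m\lambda_j|f(\xi^j)|^q\Big|.
$$
The same quantity with all $\lambda_j=1/m$ is denoted by $er_m(W,L_q)$. Points
may repeat. Replacing $|f|^q$ by $f$ we get the errors of numerical integration,
$\kappa_m(W)$ for arbitrary weights and $\kappa^Q_m(W)$ for equal weights. The
entropy number $\e_n(W)$ is the least $\e$ such that $W$ is covered by $2^n$
balls of radius $\e$ in the uniform norm with centers in $W$. Symmetric means
$W=-W$. We write $a\ll b$ or $b\gg a$ if $a\le Cb$, where $C$ depends only on
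fixed parameters such as $q$ and $r$, and $a\asymp b$ if $a\ll b\ll a$.
Throughout the paper $\log=\log_2$, $n\ge2$, and
$$
N:=n/\log n .
$$

For a uniformly bounded class it is proved in \cite{T1}, \cite{T2} that the
bounds $\e_n(W)\le n^{-r}(\log(n+1))^b$, with $0<r<1/2$ and $b\ge0$, imply the
same rate of decay for $er_m(W,L_2)$. Kosov and Temlyakov \cite{KT} treated
other $q$. These theorems use the whole sequence of entropy numbers. In
\cite{T2} results of this kind are contrasted with two statements that use one
number only. The first is Novak's inequality \cite{No} for the Kolmogorov widths,
\begin{equation}\label{Novak}
\kappa_n(W)\le 2d_n(W,L_\infty).
\end{equation}
The second follows from Hoeffding's inequality. If
\begin{equation}\label{H}
\sup_{f\in W}\|f\|_\infty\le1\qquad\text{and}\qquad \e_n(W)\le n^{-r}
\end{equation}
for one value of $n$, then $\kappa_m^Q(W)\ll n^{-r}$ with $m\asymp n^{1+2r}$.
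The same argument applies to $er_m(W,L_q)$.

We determine how much one entropy number can give for discretization. Our main
result is an analog of (\ref{Novak}) for norms, with the entropy number in place
of the width and with the optimal order of the number of points.

\begin{Theorem}\label{T1}
Let $q$ be an even integer. Put $m_2(n):=n^2/\log n$ and $m_q(n):=(n/\log n)^q$
for $q\ge4$.

{\rm(i)} If $W$ is a convex symmetric class and $\|f\|_\infty\le M$ for $f\in W$,
then for every $n\ge2$
$$
er^o_m(W,L_q)\le(2q+1)M^{q-1}\e_n(W),\qquad m\ge C(q)\,m_q(n).
$$
The weights can be taken nonnegative with sum $1$.

{\rm(ii)} For every $A>0$ there is $c=c(q,A)>0$ such that for each sufficiently
large $n$ some convex symmetric class with $M=1$ satisfies
$$
er^o_m(W,L_q)>A\,\e_n(W),\qquad m\le c\,m_q(n).
$$
\end{Theorem}

Part (i) assumes nothing about the size of $\e_n(W)$ or about other entropy
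numbers. The closest earlier bound known to us combines the inequality
$d_n\ll n\e_n$ (see \cite{Pie}, 12.3.2, and \cite{U}) with exact discretization
on subspaces (see \cite{DPTT}). It uses about $n^q$ points and has an extra
factor $n$ in the error. For the linear problem of integration on balls of
Hilbert spaces, bounds by entropy numbers are obtained by greedy algorithms in
\cite{LS} and \cite{KS}.

We now turn to condition (\ref{H}). Fix $q$, $r$, a family of classes, and one
of the four errors defined above. We say that $m(n)$ is the {\it critical order}
for this error on this family if two conditions hold.

(a) There is $C$ such that for all large $n$ and all $m\ge Cm(n)$ the error is
at most $(2q+1)n^{-r}$ for every class of the family that satisfies (\ref{H}).
For integration we take $q=1$ here.

(b) For every $A>0$ there is $c>0$ such that for all large $n$ and each
$m\le cm(n)$ the error exceeds $An^{-r}$ for some class of the family that
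satisfies (\ref{H}).

\begin{Theorem}\label{T2}
Let $r>0$ and $1\le q<\infty$. On the family of all classes the critical order
for each of $\kappa_m$, $\kappa_m^Q$, $er^o_m$, $er_m$ is $n^{1+2r}$.
\end{Theorem}

\begin{Theorem}\label{T3}
Let $r>0$ and $1\le q<\infty$. On the family of convex symmetric classes the
critical orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcc}
\toprule
&& $er^o_m(W,L_q)$ & $er_m(W,L_q)$\\
\midrule
& $q$ is not an even integer, or &&\\
{\rm I} & $q=2$, $r\le1/2$, or & $n^{1+2r}/\log n$ & $n^{1+2r}/\log n$\\
& $q=4,6,\dots$, $r<(q-1)/2$ &&\\
\midrule
{\rm II} & $q=2$, $r>1/2$ & $n^2/\log n$ & $n^r(n/\log n)^{3/2}$\\
\midrule
{\rm III} & $q=4,6,\dots$, $r\ge(q-1)/2$ & $(n/\log n)^q$ & $n^r(n/\log n)^{(q+1)/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{Theorem}

Thus the bound noted in \cite{T2} cannot be improved for general classes. In the
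range $r<1/2$ of that paper, convexity and symmetry save exactly one logarithm
in discretization, and weights save nothing. Case I also shows that, unless $q$
is even, Theorem \ref{T1}(i) has no analog with a polynomial number of points.
Lower bounds like the one behind Theorem \ref{T2} are familiar in discrepancy
theory (compare \cite{RR}), and we include that theorem for comparison.

Section \ref{Low} contains the examples. Sections \ref{Conv} and \ref{Round}
prepare the upper bounds, which are proved in Section \ref{Up}.

\section{Proofs of the lower bounds}\label{Low}

In this section $\e:=n^{-r}$ and $\Omega$ is finite. We denote by $|a|$ and
$|a|_1$ the Euclidean norm and the $\ell_1$ norm of a vector. The error of a
cubature formula on a function $\varphi$ has the form $\sum_xa(x)\varphi(x)$,
where $a(x)=\mu(\{x\})$ if $x$ is not a node. Therefore, for every formula with
$m$ nodes and arbitrary weights,
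\begin{equation}\label{half}
|a|_1\ge1/2\qquad\text{if $\mu$ is uniform and $|\Omega|\ge2m$.}
\end{equation}
We use two standard facts here and in Section \ref{Conv}. The Euclidean unit
ball $B_2^k$ has volume at most $(2\pi e/k)^{k/2}$. By Maurey's lemma, a point
of the convex hull of a set $F\subset RB_2^k$ lies within $R/\sqrt s$ of an
average of $s$ points of $F$.

We begin with the example for the square norm. It is the sum of a cube and a
polytope with few vertices. The vertices come from a known statement of Kashin
type (see \cite{Sch}).

\begin{Lemma}\label{signs}
For every $l$ there are $L=256l$ vectors $z^1,\dots,z^L\in\{-1,1\}^l$ such that
$L^{-1}\sum_p|\langle z^p,a\rangle|\ge|a|/4$ for all $a\in\R^l$.
\end{Lemma}

\begin{proof}
Choose the vectors independently and uniformly. Khintchine's inequality gives
$\E|\langle z^1,a\rangle|\ge3^{-1/2}|a|$. By symmetrization and the contraction
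principle (see \cite{LT}, Chapters 4 and 6),
$$
\E\sup_{|a|=1}\Big|\frac1L\sum_p|\langle z^p,a\rangle|-\E|\langle z^1,a\rangle|\Big|
\le4\,\E\Big|\frac1L\sum_pz^p\Big|\le4\sqrt{l/L}=\frac14 .
$$
It remains to note that $3^{-1/2}>1/2$.
\end{proof}

\begin{Proposition}\label{P1}
Let $r\ge1/2$, $k:=\lfloor n/(2\log(3/\e))\rfloor\ge1$ and $1\le l\le c_0n$,
where $c_0>0$ is a small absolute constant. There is a convex symmetric class
satisfying (\ref{H}) for which
$$
er^o_m(W,L_2)\ge\frac{\e}{16}\sqrt{n/l},\qquad m\le kl/2 .
$$
\end{Proposition}

\begin{proof}
Put $\rho:=\e\sqrt n/2\le1/2$, and let $Q\subset\R^l$ be the convex hull of the
vectors $\pm\rho z^p$ from Lemma \ref{signs}. On
$\Omega=\{1,\dots,k\}\times\{1,\dots,l\}$ with the uniform measure consider
$$
W:=\{f(i,j)=u_i+v_j:\ u\in[-1/2,1/2]^k,\ v\in Q\}.
$$
These functions are bounded by $1$.

The cube splits into at most $(3/\e)^k\le2^{n/2}$ cubes of side at most $\e/2$.
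By Maurey's lemma with $s=l$, the polytope $Q$ is covered by at most
$\binom{2L+l}{l}\le2^{513l}$ Euclidean balls of radius $\rho$. Comparing volumes,
we see that each ball meets at most
$\operatorname{vol}(B_2^l)(\sqrt n+\sqrt l)^l$ cubes of the grid with side
$\e/2$. Hence $Q$ is covered by $(C\sqrt{n/l})^l\le2^{n/2}$ such cubes, if $c_0$
is small. So $W$ is a union of $2^n$ sets of diameter at most $\e$, and
(\ref{H}) holds.

Let $a$ be the error vector of a formula and let $a_1,\dots,a_k\in\R^l$ be its
rows. The identity $(u+v)^2-(u-v)^2=4uv$ and Lemma \ref{signs} give
\begin{align*}
\sup_{f\in W}\Big|\sum_{i,j}a_{ij}f(i,j)^2\Big|
&\ge2\sup_{u,v}\sum_{i,j}a_{ij}u_iv_j
=\rho\max_p\sum_i|\langle z^p,a_i\rangle|\\
&\ge\frac\rho4\sum_i|a_i|\ge\frac{\rho}{4\sqrt l}\,|a|_1 .
\end{align*}
Now apply (\ref{half}).
\end{proof}

The other examples use a multilinear form of Littlewood's mixed norm inequality.
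Let $d\ge2$, $l\le k$ and $\Omega=\{1,\dots,k\}\times\{1,\dots,l\}^{d-1}$. Let
$\mathcal U$ be the set of products $u(x)=u_1(x_1)\cdots u_d(x_d)$ of functions
with values $\pm1$. Then $|\mathcal U|\le2^{dk}$ and
\begin{equation}\label{Lit}
\max_{u\in\mathcal U}\sum_xa(x)u(x)\ge(3l)^{-(d-1)/2}|a|_1 .
\end{equation}
Indeed, choose $u_2,\dots,u_d$ at random and $u_1$ optimally. By Khintchine's
inequality, applied $d-1$ times together with Minkowski's inequality, the
expected sum is at least $3^{-(d-1)/2}\sum_{x_1}|a(x_1,\cdot)|$. The
Cauchy--Schwarz inequality gives (\ref{Lit}).

\begin{Proposition}\label{P2}
Fix $r>0$, $q\ge1$ and $d\ge2$, and let $n$ be large.

{\rm(i)} Let $k:=\lfloor n/(2d)\rfloor$. For each $m\le k^d/2$ some class
satisfies (\ref{H}) and
$$
\min\big(\kappa_m(W),\,er^o_m(W,L_q)\big)\gg\min(1,\sqrt{k/m}).
$$

{\rm(ii)} Let $k:=\lfloor n/(d\log(3/\e))\rfloor$. If $q$ is an even integer,
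assume that $d\le q$. For each $m$ some convex symmetric class satisfies
(\ref{H}) and
\begin{align}
er^o_m(W,L_q)&\gg\min(1,\sqrt{k/m})&&\text{if }m\le k^d/2,\label{L1}\\
er_m(W,L_q)&\gg k^{(d+1)/2}/m&&\text{if }m>k^d/2.\label{L2}
\end{align}
\end{Proposition}

\begin{proof}
For $m\le k^d/2$ let $l$ be the least positive integer with $kl^{d-1}\ge2m$, and
let $\mu$ be uniform. Then $l\le k$ and $l^{d-1}\ll\max(1,m/k)$. By (\ref{half}),
the right side of (\ref{Lit}) is $\gg\min(1,\sqrt{k/m})$ for every formula with
$m$ nodes.

(i) Take $W:=\{\alpha u+\beta:u\in\mathcal U,\ |\alpha|+|\beta|\le1\}$. It has
an $\e$-net of at most $2^{dk}(3/\e)^2\le2^n$ elements. It contains the two
functions $(1\pm u)/2$, whose difference is $u$. They take only the values $0$
and $1$, so they coincide with their $q$-th powers. Both bounds follow from
(\ref{Lit}).

(ii) Let $W$ be the unit ball, in the uniform norm, of the space of sums
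$v_1(x_1)+\dots+v_d(x_d)$. It has an $\e$-net of at most $(3/\e)^{dk}\le2^n$
elements. The function $|t|^q$ is not a polynomial of degree less than $d$ on
$[-1,1]$, so one of its $d$-th differences is nonzero. In other words, there are
$t$ and $s>0$, depending only on $q$ and $d$, such that $|t|+ds\le1$ and
$$
b:=\E\,\sigma_1\cdots\sigma_d\,|t+s(\sigma_1+\dots+\sigma_d)|^q\ne0,
$$
where $\sigma_i$ are independent random signs. For $u\in\mathcal U$ we have
$$
\E\,\sigma_1\cdots\sigma_d\,\Big|t+s\sum_i\sigma_iu_i(x_i)\Big|^q=b\,u(x),
$$
and the functions under the modulus belong to $W$. By (\ref{Lit}),
\begin{equation}\label{diff}
\sup_{f\in W}\Big|\sum_xa(x)|f(x)|^q\Big|\ge|b|(3l)^{-(d-1)/2}|a|_1 .
\end{equation}
This proves (\ref{L1}).

For $m>k^d/2$ take $l=k$. Give each point of the grid the mass $1/(2m)$, and put
the remaining mass at one extra point, where all functions are set to zero. A
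formula with equal weights assigns a multiple of $1/m$ to each point. Hence
$|a(x)|\ge1/(2m)$ at all $k^d$ points of the grid, and (\ref{diff}) gives
(\ref{L2}).
\end{proof}

We can now check condition (b). For Theorem \ref{T2} use Proposition \ref{P2}(i)
with $d>1+2r$.

In Propositions \ref{P1} and \ref{P2}(ii) we have $k\asymp N$. Let $q=2$ and
$r\ge1/2$. Proposition \ref{P1} with $l=\lfloor c_1n\rfloor$, where $c_1=c_1(A)$
is small, gives $er^o_m>A\e$ for $m\le cnN$. This covers $er^o_m$ in case II and
the pair $(q,r)=(2,1/2)$ in case I. In the rest of case I there is an admissible
$d>1+2r$, and (\ref{L1}) gives $er^o_m>A\e$ for $m\le cn^{2r}N$. Since
$er_m\ge er^o_m$, case I is complete.

In cases II and III take $d=q$. Since $r\ge(q-1)/2$, we have
$k^{-(q-1)/2}/\e\to\infty$ as $n\to\infty$. So (\ref{L1}) gives
$er_m\ge er^o_m>A\e$ for $m\le k^q/2$, and (\ref{L2}) gives $er_m>A\e$ for
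$k^q/2<m\le cn^rN^{(q+1)/2}$. This proves (b) in Theorem \ref{T3}.

Theorem \ref{T1}(ii) follows by taking $r=q$, because $er^o_m$ does not increase
with $m$.

\section{Approximation of convex classes}\label{Conv}

In Sections \ref{Conv}--\ref{Up}, unless stated otherwise, $W$ is a convex
symmetric class of functions bounded by $1$, $\e>0$, and $G\subset W$ is an
$\e$-net in the uniform norm with $|G|\le2^n$.

The first lemma explains the logarithm in case I. Let $\mathcal N(t)$ be the
least number of balls of radius $t$ in the uniform norm that cover $G\cup\{0\}$.

\begin{Lemma}\label{Dud}
If $\e=n^{-r}$, then $\int_0^1\sqrt{\ln\mathcal N(t)}\,dt\le C(r)\sqrt N$.
\end{Lemma}

\begin{proof}
We may assume that $n$ is large. Let $t\ge\sqrt\e$, and let $F\subset W$ consist
of functions of norm at most $t$ with mutual distances greater than $t/2$. Put
$J:=\lfloor\log_8(1/(10\sqrt\e))\rfloor\asymp\log n$. The sums
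$\sum_{j=1}^J8^{-j}f_j$ with $f_j\in F$ belong to $W$. Sums coming from different
sequences are more than $8^{-J}t(1/2-2/7)>2\e$ apart. Hence $|F|^J\le2^n$ and
$\ln|F|\le CN$.

Let $f_0\in W$. Take a maximal set of functions $f\in W$ with
$\|f-f_0\|_\infty\le2t$ and mutual distances greater than $t$. The functions
$(f-f_0)/2$ form a set $F$ as above. Thus the part of $W$ within $2t$ of $f_0$ is
covered by $e^{CN}$ balls of radius $t$ with centers in $W$. By induction,
$\ln\mathcal N(2^{-j})\le CNj$ as long as $2^{-j}\ge\sqrt\e$. For $t\le2\sqrt\e$
use $\mathcal N(t)\le2^n+1$. The integral is
$\ll\sqrt N+\sqrt{\e n}\ll\sqrt N$.
\end{proof}

Now fix a set $S\subset\Omega$ of $K$ points and restrict all functions to $S$.
The norm $\|\cdot\|_2$ and the inner product are those of $L_2(S)$ with the
uniform probability measure. The next lemma applies the classical volume
argument for greedy approximation (compare \cite{Pie}, \cite{LS}) to two norms
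at once.

\begin{Lemma}\label{greedy}
Put $\delta_k:=5\sqrt k\,2^{n/k}\e$. For every $k\ge1$ there is a subspace
$V_k\subset L_2(S)$ with $\dim V_k\le k$ such that for each $f\in W$ some
$u\in V_k$ satisfies
$$
\|f-u\|_2\le\delta_k,\qquad\|f-u\|_\infty\le\sqrt k\,\delta_k .
$$
\end{Lemma}

\begin{proof}
Use the norm $\max(\|f\|_2,k^{-1/2}\|f\|_\infty)$. Choose successively $f_j\in W$
at the largest distance $s_j$ from the span of $f_1,\dots,f_{j-1}$, and let $V_k$
be the span of $f_1,\dots,f_k$. The numbers $s_j$ do not increase. It suffices to
show that $s_k\le\delta_k$, and we may assume that $s_k>0$.

Take functionals $\lambda_j$ of norm $1$ with $\lambda_j(f_j)=s_j$ and
$\lambda_j(f_i)=0$ for $i<j$. Put $\Lambda:=(\lambda_1,\dots,\lambda_k)$. The set
$\Lambda W$ contains the convex hull of the vectors $\pm\Lambda f_j$, whose
volume is at least $(2s_k)^k/k!$. It is covered by $2^n$ translates of
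$\e\Lambda B_\infty$, where $B_\infty$ is the unit ball of the uniform norm.

By duality, $\lambda_j=\lambda_j'+\lambda_j''$, where $|\lambda_j'(f)|\le\|f\|_2$
and $|\lambda_j''(f)|\le k^{-1/2}\|f\|_\infty$. Hence
$\Lambda B_\infty\subset\mathcal E+B_2^k$, where $\mathcal E$ is an ellipsoid
whose semiaxes satisfy $\sum a_i^2\le k$. This sum lies in the ellipsoid with
semiaxes $(2a_i^2+2)^{1/2}$, whose volume is at most
$2^k\operatorname{vol}(B_2^k)$. Therefore
$s_k\le(k!)^{1/k}(2\pi e/k)^{1/2}2^{n/k}\e\le\delta_k$.
\end{proof}

Let $\gamma$ be a standard Gaussian vector in $L_2(S)$ and put
$$
w(F):=\E\sup_{\varphi\in F}|\langle\gamma,\varphi\rangle|.
$$
We list the known results that we need. For (G1)--(G3) see \cite{LT}, Chapter 3.
For (G4) and (G5) see \cite{Pis}, Chapters 1 and 2. All constants are absolute.

(G1) If $X_1,\dots,X_p$ are $\sigma$-Lipschitz functions of $\gamma$, then
$\E\max X_i\le\max\E X_i+\sigma\sqrt{2\ln p}$. For a finite set $F$ with
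$R=\max_{\varphi\in F}\|\varphi\|_2$ we have $R/2\le w(F)\le CR\sqrt{\ln(2|F|)}$.

(G2) $w(DF)\le\|D\|w(F)$ for a linear operator $D$. If $\psi:\R\to\R$ is
$\sigma$-Lipschitz and $\psi(0)=0$, then
$w(\{\psi\circ\varphi:\varphi\in F\})\le2\sigma w(F)$.

(G3) (Sudakov's inequality and its dual.) A set $F$ has a $t$-net in $L_2(S)$ of
at most $\exp(Cw(F)^2/t^2)$ elements. Let $P$ be the orthogonal projection onto a
subspace $V$ with a seminorm $\|\cdot\|$. Then the Euclidean unit ball of $V$ is
covered by at most $\exp(C(\E\|P\gamma\|)^2/t^2)$ sets of $\|\cdot\|$-diameter at
most $t$.

(G4) Let $Y$ be a symmetric convex body in a $j$-dimensional subspace with
orthogonal projection $P$. Let $\|\cdot\|_Y$ be its gauge and $\vr(Y)$ the radius
of the ball of the same volume. By the inequalities of Jensen and Urysohn,
$$
c\sqrt j\big/\E\|P\gamma\|_Y\le\vr(Y)\le Cw(Y)/\sqrt j .
$$

(G5) (Pisier's bound for the $K$-convexity constant.) Let $T\subset L_2(S)$ be
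compact, convex and symmetric, and let $\phi:L_2(S)\to T$ be measurable. Put
$H_\phi x:=\E\langle\gamma,x\rangle\phi(\gamma)$. Then
$\E\|H_\phi\gamma\|_T\le C\log(2K)$.

By (G1), the residuals of the net $G$ in Lemma \ref{greedy} form a set with
$w\ll\sqrt n\,\delta_k$. The next lemma removes most of the factor $\sqrt n$ at
the cost of $2k$ more dimensions. Polytopes with few vertices and a small
covering number were studied by Milman and Szarek \cite{MS}, who proved an
estimate of the type used in the first step. The passage from volumes to Gaussian
averages follows the method of Milman and Pisier (see \cite{Pis}, Chapter 9).

\begin{Lemma}\label{width}
Let $U\subset L_2(S)$ be convex, symmetric and contained in the ball of radius
$R\ge\e$ about zero. Let $F\subset U$ be an $\e$-net of $U$ in $L_2(S)$ with
$|F|\le2^n$. Put $\ell:=\log(2KR/\e)$. For every $k\ge1$ there is an orthogonal
projection $P$ of rank at most $2k$ such that
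$$
w((I-P)F)\le C\sqrt n\,2^{n/k}\e\,\ell^3 .
$$
\end{Lemma}

\begin{proof}
We may assume that $k<K$. Let $F':=F\cup(-F)$, and let $T\subset U$ be the convex
hull of $F'$.

{\it Step 1.} For $a,b\in F'$ write $(a+b)/2=a'+z$ with $a'\in F$ and
$\|z\|_2\le\e$. Let $Z$ be the convex hull of all these vectors $\pm z$. By (G1),
$w(Z)\ll\e\sqrt n$. By induction on $L$, an average of $2^L$ elements of $F'$
lies in $F'+LZ$. Choose an integer $L\le2\ell$ with $R2^{-L/2}\le\e/\sqrt K$. By
Maurey's lemma $T\subset F'+Y$, where $Y$ is the sum of $LZ$ and the ball of
radius $\e/\sqrt K$. We have $w(Y)\ll\e\sqrt n\,\ell$. Project this inclusion
onto a subspace $X$ of dimension $j$. Then (G2) and (G4) give
\begin{equation}\label{vol}
\vr(T\cap X)\ll2^{n/j}\e\,\ell\sqrt{n/j}.
\end{equation}

{\it Step 2.} Let $H=H_\phi$ be as in (G5), and let
$\tau_1\ge\dots\ge\tau_K$ be the eigenvalues of $(H+H^*)/2$. Suppose that
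$\tau_j>0$, and let $X'$ be the span of the first $j$ eigenvectors. Then
$\|Hx\|_2\ge\tau_j\|x\|_2$ on $X'$. Projecting $\gamma$ onto $X'$ does not
increase $\E\|H\gamma\|_T$, by Jensen's inequality. So (G4) and (G5) show that
the body $\{x\in X':Hx\in T\}$ has $\vr\gg\sqrt j/\ell$. Its image $T\cap HX'$
has $\vr\gg\tau_j\sqrt j/\ell$. Comparing this with (\ref{vol}) we get
$\tau_j\ll2^{n/j}\e\,\ell^2\sqrt n/j$. Hence
$$
\sum_{j>k}\tau_j\le\Theta:=C\sqrt n\,2^{n/k}\e\,\ell^3 .
$$

{\it Step 3.} Let $\mathcal Q$ be the compact convex set of symmetric operators
$Q$ with $0\le Q\le I$ and $\tr Q\le k$. The operators $H_\phi$ form a convex
set, and
$$
w((I-Q)T)=\sup_\phi\tr((I-Q)H_\phi).
$$
For each $\phi$ the projection $Q$ onto the first $k$ eigenvectors from Step 2
gives $\tr((I-Q)H_\phi)\le\Theta$. By the minimax theorem, one operator
$Q\in\mathcal Q$ satisfies $w((I-Q)T)\le\Theta$. Let $P$ be its spectral
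projection for the eigenvalues greater than $1/2$. The rank of $P$ is at most
$2k$, and $I-P=D(I-Q)$ with $\|D\|\le2$. It remains to apply (G2).
\end{proof}

\section{A connection to discrepancy theory}\label{Round}

We construct cubature formulas by repeated partial rounding of weights. The
scheme is standard in discrepancy theory; see \cite{RR} for a close version.

For $K\ge2$ let $\Delta(K)$ be the least nonnegative number with the following
property. For every set $S\subset\Omega$ of $K$ points and every $y\in[0,1]^S$
there is $z\in[0,1]^S$ with at least $K/8$ coordinates in $\{0,1\}$ such that
\begin{equation}\label{Delta}
\sum_{x\in S}z_x=\sum_{x\in S}y_x,\qquad
\max_{f\in G}\Big|\sum_{x\in S}(z_x-y_x)|f(x)|^q\Big|\le\Delta(K).
\end{equation}
Put $\Delta_j:=\max\{\Delta(K):2^j\le K<2^{j+1}\}$ for $j\ge1$.

\begin{Lemma}\label{reduce}
With an absolute constant $C$,
\begin{align}
er^o_m(W,L_q)&\le2q\e+C\sum_{2^j\ge m/4}2^{-j}\Delta_j,\label{R1}\\
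er_m(W,L_q)&\le2q\e+C\sum_{j\ge1}\frac{\Delta_j}{\max(2^j,m)}.\label{R2}
\end{align}
In (\ref{R1}) the weights can be taken nonnegative with sum $1$.
\end{Lemma}

\begin{proof}
All our formulas will be probability measures, so passing from $G$ to $W$ adds at
most $2q\e$ to the error. By Carath\'eodory's theorem, some finitely supported
probability measure integrates $|f|^q$ exactly for all $f\in G$. We start from it.

Suppose that the current measure has $K>m$ atoms with weights $a_x$. The set $S$
of atoms with $a_x\le32/K$ has at least $31K/32$ points. Apply (\ref{Delta}) to
$y_x:=Ka_x/32$, and replace $a_x$ by $32z_x/K$ on $S$. The total mass is
preserved, and the integrals of $|f|^q$, $f\in G$, change by at most
$32\Delta(|S|)/K$. Since $\sum z_x\le K/32$, at least $|S|/8-K/32\ge K/16$ atoms
disappear. Repeat until at most $m$ atoms remain. The number $|S|$ falls into each
dyadic interval a bounded number of times. This proves (\ref{R1}).

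Next let $S$ be the set of atoms for which $ma_x$ is not an integer, and let $y_x$
be the fractional part of $ma_x$. Since $\sum y_x$ is an integer, $|S|\ne1$. If
$S$ is not empty, replace these fractional parts by the numbers $z_x$ from
(\ref{Delta}). The integrals change by at most $\Delta(|S|)/m$, and $S$ loses at
least one eighth of its points. When $S$ becomes empty, all weights are multiples
of $1/m$. This proves (\ref{R2}).
\end{proof}

To estimate $\Delta(K)$ we use the random walk of Lovett and Meka \cite{LM}.

\begin{Lemma}\label{walk}
Let $S'\subset S$, $|S|=K$ and $|S'|\ge K/2$. Let $\mathcal L$ be a space of
functions on $S$ that contains the constants, with $\dim\mathcal L\le|S'|/2$.
Suppose that $|f|^q-\varphi_f\in\mathcal L$ for each $f\in G$. Then for every
$y\in[0,1]^S$ there is $z\in[0,1]^S$, with at least $K/8$ coordinates in
$\{0,1\}$, for which (\ref{Delta}) holds with $\Delta(K)$ replaced by
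$$
8\sqrt K\,w(\{\mathbf 1_{S'}\varphi_f:f\in G\}).
$$
\end{Lemma}

\begin{proof}
We keep $z=y$ outside $S'$ and work in $\R^{S'}$ with the usual Euclidean norm.
Let $B_t$ be a standard Brownian motion, $Z_0=y$ and $dZ_t=\Pi_t\,dB_t$. A
coordinate is frozen once it belongs to $\{0,1\}$. The operator $\Pi_t$ is the
orthogonal projection onto the vectors that vanish at the frozen coordinates and
are orthogonal to the restriction of $\mathcal L$. Let $\tau$ be the first time
when at least $|S'|/4$ coordinates are frozen, and put $\Pi_t=0$ after $\tau$.
Before $\tau$ the rank of $\Pi_t$ is at least $|S'|/4$. Hence
$$
|S'|\ge\E|Z_{16}-y|^2\ge4|S'|\,\mathbb P(\tau>16),
$$
and $\tau\le16$ with probability at least $3/4$.

Let $B'$ be an independent Brownian motion. By L\'evy's theorem the vector
$Z_{16}-y+\int_0^{16}(I-\Pi_t)\,dB'_t$ is Gaussian with covariance $16I$. Its
conditional expectation given $B$ is $Z_{16}-y$. By Jensen's inequality,
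$$
\E\max_{f\in G}\Big|\sum_{x\in S'}(Z_{16}-y)_x\,\varphi_f(x)\Big|
\le4\sqrt K\,w(\{\mathbf 1_{S'}\varphi_f:f\in G\}).
$$
By Markov's inequality there is an outcome with $\tau\le16$ for which the maximum
is at most twice this bound. Take $z=Z_{16}$ on $S'$.
\end{proof}

\section{Proofs of the upper bounds}\label{Up}

\begin{Proposition}\label{main}
Let $q$ be even, $0<\eta\le1/20$ and $n\ge n_0(q,\eta)$. The constants below
depend only on $q$ and $\eta$.

{\rm(i)} If $q=2$ and $K\ge C_1nN$, then
$$
\Delta(K)\ll\e\sqrt K\,\big(\sqrt{nN}+n^{11/12}(\log K)^4\big).
$$

{\rm(ii)} Let $q=2$, or let $q\ge4$ and $\e\le n^{-5/4}$. If $K\ge C_1N^q$, then
$$
\Delta(K)\ll\e\sqrt K\,n^{1+\eta}(\log K)^4 .
$$
\end{Proposition}

\begin{proof}
Fix a set $S$ of $K$ points and put $k:=\lceil N/\eta\rceil$. For large $n$ we
have $k\le n\le K$, $2^{n/k}\le n^\eta$ and $\delta_k\le5n^{1/2+\eta}\e$.

Let first $q\ge4$. For $f\in G$ take $u\in V_k$ from Lemma \ref{greedy}. Then
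$\|f-u\|_\infty\le5n^{1+\eta}\e\le1$. So $\varphi_f:=f^q-u^q$ satisfies
$\|\varphi_f\|_2\ll\delta_k$, and (G1) gives $w(\{\varphi_f\})\ll n^{1+\eta}\e$.
The constants and the functions $u^q$ lie in a space of dimension at most
$k^q+1$. Lemma \ref{walk} with $S'=S$ proves (ii) for $q\ge4$.

From now on $q=2$. The difficulty is that the approximants may be much larger
than $1$ at some points, so their squares need not be close to $f^2$.

{\it Step 1. Two subspaces.} Let $P_0$ be the orthogonal projection onto $V_k$.
Apply Lemma \ref{width} to $U=(I-P_0)W$, $F=(I-P_0)G$ and $R=\delta_k$. Let $V$
be the sum of $V_k$ and the range of the resulting projection, and let $P$ be the
orthogonal projection onto $V$. Then $\dim V\le3k$ and, by (G2),
\begin{equation}\label{omega}
w((I-P)G)\le\omega:=Cn^{1/2+\eta}\e(\log K)^3 .
\end{equation}
For (i) put $V':=V+V_n$ and $\delta:=\delta_n=10\sqrt n\,\e$. For (ii) put
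$V':=V$ and $\delta:=\delta_k$. Let $P'$ be the orthogonal projection onto $V'$.
The functions $h:=f-P'f$, $f\in G$, satisfy
\begin{equation}\label{h}
\|h\|_2\le\delta,\qquad w(\{h\})\le\omega .
\end{equation}
Here and below braces denote the set obtained as $f$ runs over $G$.

Let $e_i$ be an orthonormal basis of $V$, and let $S'$ be the set of points where
$\sum_ie_i(x)^2\le6k$. Then $|S'|\ge K/2$, and $|v(x)|\le\sqrt{6k}\,\|v\|_2$ for
$v\in V$ and $x\in S'$. We write $w'(F):=w(\mathbf 1_{S'}F)$. By (G2),
$w'(F)\le w(F)$.

{\it Step 2. Removing large values.} Put $\beta:=n^{1/3}$. We assign to each
$f\in G$ a function $f_0\in G\cup\{0\}$ such that
\begin{equation}\label{flat}
|P(f-f_0)|\le\beta\quad\text{on }S'.
\end{equation}
If $\e\le n^{-3/4}$, we take $f_0=0$. Indeed, with $u$ from Lemma \ref{greedy}
we have $Pf=u+P(f-u)$, so on $S'$
$$
|Pf|\le1+(\sqrt k+\sqrt{6k})\delta_k\le1+18n^{3/10}\le\beta .
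$$
Let $\e>n^{-3/4}$. We have $\E\max_{S'}|P\gamma|\ll\sqrt{k\log K}$. By (G3), the
unit ball of $V$ splits into at most $e^s$ sets of diameter at most $\beta$ in
the uniform norm on $S'$, where $s:=Cn^{1/3}\log K$. Group the functions $f\in G$
according to the set that contains $Pf$, and let $f_0$ be a fixed member of the
group of $f$. Then (\ref{flat}) holds.

In both cases $f_0$ takes at most $e^s$ values, and
\begin{equation}\label{t1}
w'(\{f_0^2\})\ll n^{11/12}\e\sqrt{\log K}.
\end{equation}
In the first case the left side is zero. In the second case it is $\ll\sqrt s$ by
(G1), and $n^{1/6}<n^{11/12}\e$.

{\it Step 3. Decomposition of the square.} Put $v:=P(f-f_0)$ and
$g:=(I-P)(f-f_0)$. Since $f-v=f_0+g$,
\begin{equation}\label{id}
f^2=v(2P'f-v)+\varphi_f,\qquad\varphi_f:=f_0^2+2f_0g+g^2+2vh .
\end{equation}
Let $\mathcal L$ be spanned by the constants and the products of an element of
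$V$ and an element of $V'$. It contains $v(2P'f-v)$. Its dimension is $\ll nN$ in
(i) and $\ll N^2$ in (ii), so it is at most $K/4$ if $C_1$ is large. It remains to
estimate $w'(\{\varphi_f\})$.

By (\ref{omega}), $w(\{g\})\le2\omega$, and hence $\|g\|_2\le4\omega$.
Multiplication by a fixed $f_0$ is a contraction in $L_2(S)$. Applying (G2) for
each value of $f_0$ and then (G1), we get
\begin{equation}\label{t2}
w'(\{f_0g\})\le2\omega+4\omega\sqrt{2s}\ll\beta\omega\log K .
\end{equation}
By (\ref{flat}), $|g|\le\beta+2$ on $S'$. So (G2) gives
\begin{equation}\label{t3}
w'(\{g^2\})\ll\beta\omega .
\end{equation}

{\it Step 4. The main term.} For $u\in L_2(S)$ put
$$
X(u):=\sup\big\{|\langle\gamma,\mathbf 1_{S'}uv\rangle|:\
v\in V,\ \|v\|_2\le2,\ |v|\le\beta\text{ on }S'\big\}.
$$
This is a seminorm in $u$, and $w'(\{vh\})\le\E\max_hX(h)$. As a function of
$\gamma$ it is $\beta\|u\|_2$-Lipschitz. By the choice of $S'$,
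$$
\E X(u)\le2\Big(\sum_i\|\mathbf 1_{S'}ue_i\|_2^2\Big)^{1/2}\le2\sqrt{6k}\,\|u\|_2 .
$$
Therefore, by (G1), any $p$ functions $u$ with $\|u\|_2\le\rho$ satisfy
\begin{equation}\label{link}
\E\max_uX(u)\ll\rho\big(\sqrt k+\beta\sqrt{\ln p}\big).
\end{equation}
Put $J:=\lceil\log n\rceil$ and $h_0:=0$. By (\ref{h}) and (G3), for
$1\le j\le J$ each $h$ lies within $2^{-j}\delta$ of an element $h_j$ of a set of
size at most $\exp(C4^j\omega^2/\delta^2)$. We apply (\ref{link}) to each term of
$$
h=\sum_{j=1}^J(h_j-h_{j-1})+(h-h_J).
$$
The $j$-th term contributes $\ll2^{-j}\delta\sqrt k+\beta\omega$. The last term
takes at most $2^n$ values and contributes
$\ll(\delta/n)(\sqrt k+\beta\sqrt n)\ll\delta$. Thus
\begin{equation}\label{t4}
w'(\{vh\})\ll\delta\sqrt k+\beta\omega\log n .
\end{equation}

Since $1/3+1/2+\eta<11/12$, relations (\ref{t1})--(\ref{t3}) and (\ref{t4}) give
$$
w'(\{\varphi_f\})\ll\delta\sqrt k+n^{11/12}\e(\log K)^4 .
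$$
We have $\delta\sqrt k\ll\e\sqrt{nN}$ in (i) and $\delta\sqrt k\ll n^{1+\eta}\e$
in (ii). Lemma \ref{walk} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $W$ be any class of functions bounded by $1$, with an $\e$-net $G\subset W$
of at most $2^n$ elements. Take $m$ independent points distributed according to
$\mu$. Hoeffding's inequality and the union bound over $G$ give, as in \cite{T2},
\begin{equation}\label{Hoef}
er_m(W,L_q)\le2q\e+C\sqrt{n/m},\qquad\kappa_m^Q(W)\le2\e+C\sqrt{n/m}.
\end{equation}
With $\e=n^{-r}$ this proves (a). Condition (b) was proved in Section \ref{Low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
By homogeneity we may assume that $M=1$. Since $\e_n(W)$ does not increase with
$n$, it is enough to consider large $n$. Put $\e:=\e_n(W)$ and $\eta:=1/20$. If
$\e=0$, then $W=\{0\}$, so let $\e>0$.

Let $q=2$ and $m\ge4C_1nN$. Proposition \ref{main}(i) and (\ref{R1}) give
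$$
er^o_m(W,L_2)\le4\e+C\e\,m^{-1/2}\big(\sqrt{nN}+n^{11/12}(\log m)^4\big).
$$
This is at most $5\e$ once $m/(nN)$ exceeds an absolute constant.

Let $q\ge4$ and $m\ge4C_1N^q$. If $\e>n^{-5/4}$, then $\sqrt{n/m}=o(\e)$ as
$n\to\infty$, and (\ref{Hoef}) suffices. If $\e\le n^{-5/4}$, then Proposition
\ref{main}(ii) and (\ref{R1}) give
$$
er^o_m(W,L_q)\le2q\e+C\e\,n^{1+\eta}m^{-1/2}(\log m)^4\le(2q+1)\e
$$
for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Only (a) remains. Put $\e:=n^{-r}$ and take $m$ independent points distributed
according to $\mu$. By Hoeffding's inequality, the error of the equal weight
formula on $|f|^q$ is a process with subgaussian increments in the metric
$Cqm^{-1/2}\|f-f'\|_\infty$. Dudley's entropy bound (see \cite{LT}, Chapter 11)
and Lemma \ref{Dud} give
$$
er_m(W,L_q)\le2q\e+C\sqrt{N/m}.
$$
This settles case I. The bounds for $er^o_m$ in cases II and III follow from
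Theorem \ref{T1}(i).

Consider $er_m$ in cases II and III. Dudley's bound and Lemma \ref{Dud} also give
$w(\{f^q:f\in G\})\ll\sqrt N$ on every finite set $S$. Apply Lemma \ref{walk} with
$S'=S$, $\varphi_f=f^q$ and $\mathcal L$ the space of constants. We get
$\Delta(K)\ll\sqrt{KN}$ for all $K\ge2$. We use this bound in (\ref{R2}) for
$2^j<C_1N^q$. For the other $j$ we use Proposition \ref{main}(ii) with
$\eta:=\min(1/20,(r-1/2)/3)$. It applies in case III because $r\ge3/2$ there. We
obtain
$$
er_m(W,L_q)\le2q\e+CN^{(q+1)/2}/m+C\e\,n^{1+\eta}m^{-1/2}(\log m)^4 .
$$
Let $m\ge2Cn^rN^{(q+1)/2}$. The second term is at most $\e/2$. The third term is
$o(\e)$, because $m\gg n^rN^{3/2}$ and $1+\eta<r/2+3/4$.
\end{proof}

\section{Discussion}\label{Disc}

First, we compare general convex symmetric classes with unit balls of subspaces
in the uniform norm. By a volume argument, such a ball of dimension $k$ has
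$\e_n\ge2^{-n/k}$. So (\ref{H}) forces $k\le N/r$, and for even $q$ the ball is
discretized exactly with $\ll N^q$ weighted points. Proposition \ref{P2}(ii) and
Theorem \ref{T3} show that these balls are the hardest convex symmetric classes
for all $q\ne2$, and for $q=2$, $r<1/2$. For the square norm with weights and
$r\ge1/2$ they are not. The class of Proposition \ref{P1} needs more points by a
factor of order $\log n$. Its two summands have dimensions of order $N$ and $n$,
like the spaces $V$ and $V'$ in (\ref{id}).

Second, the special role of even exponents is well known in problems with
relative error; see, for instance, \cite{LWW}. In our setting it shows only when
$r\ge(q-1)/2$.

Third, the lower bounds for $er^o_m$ do not depend on $\mu$ having atoms. Split
$[0,1]$ into $|\Omega|$ equal intervals, and let $\psi_x$, $x\in\Omega$, be the
tent functions of height $1$ on them. The map $f\mapsto\sum_xf(x)\psi_x$ is a
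linear isometry in the uniform norm, and
$|\sum_xf(x)\psi_x|^q=\sum_x|f(x)|^q\psi_x^q$. Each node affects at most one
coefficient, so (\ref{half}) holds with $1/(2q+2)$ in place of $1/2$. Hence these
bounds hold for the Lebesgue measure on $[0,1]$. The bound (\ref{L2}) for equal
weights, in contrast, uses an atomic measure that depends on $m$. We do not know
the critical order for $er_m$ in cases II and III when $\Omega$ is required to be
connected.

Finally, all our results concern one entropy number, and the examples depend on
$n$. They do not decide the question raised in \cite{T1} and \cite{T2}, whether
the bounds $\e_n(W)\le n^{-r}$ for all $n$ imply $er_m(W,L_2)\ll m^{-r}$ when
$r\ge1/2$. For $r<1/2$ they show that the hypothesis on the whole sequence in
those papers cannot be reduced to one inequality, even for convex symmetric
classes and arbitrary weights.

\end{document}
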